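\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\cond}{cond}
\newcommand{\eps}{\varepsilon}
\newcommand{\Q}{\mathsf Q}
\newcommand{\E}{\mathsf E}
\newcommand{\dL}{d_{\mathrm L}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\ii}{\mathrm i}

\title{Spectral distribution and conditioning of weighted histopolation matrices on irregular meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the unscaled matrices of weighted polynomial histopolation on $[-1,1]$, for a class of positive continuous weights and orthogonal bases that contains the Jacobi case for all $\alpha,\beta>-1$. Their singular value distribution is known for Jacobi weights and meshes generated by a smooth map. In the first part we impose no condition on the meshes. Every sequence of meshes has a subsequence along which the local statistics of the cell lengths converge. We prove that the singular values have a limit distribution along any such subsequence, and we compute its mass at zero exactly. In particular, every divergent scaling gives a zero-distributed sequence. In the second part we assume that the nodes have a limit distribution. Unless it is the arcsine law, a positive fraction of the singular values is exponentially small, which proves the exponential ill-conditioning observed numerically by Guessab, Nudo and Serra-Capizzano. Under power-type lower bounds on the node spacing and on the weight, we determine the exponential rate of every singular value through a logarithmic energy problem on a total variation ball.
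\end{abstract}

\section{Introduction}

Histopolation recovers a function from its mean values over a family of cells. It takes the place of interpolation when the measurements are integrals, and its unisolvence and conditioning have recently received much attention~\cite{BE,BS}. Once a basis is fixed, the sensitivity of the reconstruction is governed by the singular values of a dense matrix. It is therefore useful to know how they are distributed, how many of them are negligible, and how small the negligible ones are.

Guessab, Nudo and Serra-Capizzano~\cite{GNS1} studied these questions by means of Generalized Locally Toeplitz (GLT) theory~\cite{GS}. Their matrix $H_N$ is associated with $N$ cells, the Jacobi weight
\[
\omega_{\alpha,\beta}(x)=(1-x)^\alpha(1+x)^\beta,
\]
and the basis $P_j^{(\alpha+1,\beta+1)}$. For $\alpha,\beta>1/2$ they showed that $\{H_N/N\}_N$ is zero-distributed on $C^1$ mapped meshes, and that $\{H_N/(\log N)^\gamma\}_N$ is zero-distributed for each $\gamma>0$ on quasi-uniform meshes. They asked for the GLT symbol of the unscaled sequence, for an extension to other orthogonal families, and for inverse inequalities. The closest result to ours is in their subsequent paper~\cite{GNS2}. It treats $\alpha,\beta>-1$ and nodes $x_i=g(i/N)$, where $g\in C^3([0,1])$ and $g'>0$ on $(0,1)$. There they found the GLT symbol of $\{H_NH_N^\top\}_N$, and hence the singular value distribution of $\{H_N\}_N$, and they computed the measure of the zero set of the symbol. When this measure is positive, they observed numerically that the condition number grows exponentially.

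We work with the general weights and bases of assumption (W) below, and obtain the following results.
\begin{itemize}
\item For arbitrary meshes, the singular values have a limit distribution along each subsequence on which the meshes have a local limit (Theorem~\ref{thm:dist}). Such subsequences always exist, so $\{H_N/a_N\}_N$ is zero-distributed whenever $a_N\to\infty$. Passing to subsequences cannot be avoided, even for quasi-uniform meshes.
\item The mass of this distribution at zero is given by an explicit formula in two ergodic averages of the local limit (Theorem~\ref{thm:atom}).
\item If the nodes have a limit distribution other than the arcsine law, the condition number grows at least exponentially (Theorem~\ref{thm:ill}). If the nodes have a limit distribution and the power-type lower bounds (R) hold, we find the exact exponential rate of each singular value, including the smallest (Theorem~\ref{thm:rates}).
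\end{itemize}

Several of our tools come from other settings. Local limits are used in the sense of Benjamini and Schramm~\cite{BSch}, and the reduction to finite blocks follows the construction of the integrated density of states~\cite{PF}. Limit laws for random Vandermonde matrices were studied by moments in~\cite{RD}. As in~\cite{GNS2}, we first discard the low degrees and the endpoints. The computation of the mass at zero adapts density arguments of Beurling~\cite{Beu} and Landau~\cite{Lan}; see also~\cite{OU}. For nodal Vandermonde-like matrices, Shah and Urschel~\cite{SU} expressed the growth rate of the condition number as the range of a logarithmic potential, and the case $\tau=0$ of Theorem~\ref{thm:rates} is the analogue for cell averages. Constrained energy problems go back to~\cite{Rak,DS}. Wu~\cite{Wu} used one to describe frame constants along the spectral tail of an equispaced collocation matrix. Logarithmic spectra are derived from volume asymptotics in~\cite{CM}.

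Section~\ref{sec2} sets up the problem and collects polynomial estimates. Section~\ref{sec3} contains the matrix tools and introduces local limits. The singular value distribution is obtained in Section~\ref{sec4}, and the exponential estimates in Section~\ref{sec5}. Section~\ref{sec6} gives examples, and Section~\ref{sec7} lists some open questions.

\section{Weighted histopolation}\label{sec2}

\subsection{The histopolation matrix}

For each $N$, a \emph{mesh} is any set of nodes $-1=x_0<\dots<x_N=1$. We put $s_i=[x_{i-1},x_i]$ and $h_i=x_i-x_{i-1}$. The mean of $f$ on an interval $J$ is denoted by $\langle f\rangle_J$. If $J$ is a single point, this is the value of $f$ there. The following assumption is in force throughout.

\begin{description}
\item[(W)] The weights $\omega$ and $w$ are positive, continuous and integrable on $(-1,1)$, and $(1-x^2)\omega(x)$ is bounded. The basis is $\varphi_j=\sqrt{K_j}\,p_j$, where $p_j$ are the orthonormal polynomials for $w$, $K_j>0$, and $jK_j\to c_0\in(0,\infty)$.
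\end{description}
The histopolation matrix is
\[
[H_N]_{i,j}=\langle\varphi_{j-1}\,\omega\rangle_{s_i},\qquad i,j=1,\dots,N.
\]
It is nonsingular~\cite[Theorem~2.3]{GNS1}. Let $\mu_*$ be the arcsine law, with distribution function $\Phi$, and define the amplitude $A$ by
\[
\Phi(x)=\frac{\arccos(-x)}{\pi},\qquad
A(x)=\frac{c_0\,\omega(x)^2\,\Phi'(x)}{w(x)}\quad(|x|<1),\qquad A(\pm1)=0.
\]
Note that $\Phi'\ge1/\pi$.

\begin{remark}
The matrices of~\cite{GNS1,GNS2} correspond to $\omega=\omega_{\alpha,\beta}$, $w=\omega_{\alpha+1,\beta+1}$ and $c_0=2^{\alpha+\beta+2}$. Thus (W) holds for all $\alpha,\beta>-1$, and $\pi A=2^{\alpha+\beta+2}\omega_{\alpha-3/2,\beta-3/2}$ on $(-1,1)$.
\end{remark}

\subsection{Orthogonal polynomial estimates}

We use two known facts. We write $\sinc t=(\sin t)/t$.
\begin{description}
\item[(P1)] Since $w>0$ a.e., the measure $w\,dx$ is regular~\cite[Chapters~3 and~4]{StT}. Hence the leading coefficient of $\varphi_j$ is $2^je^{o(j)}$, and $\max_{[-1,1]}|\varphi_j|=e^{o(j)}$. By the Bernstein--Walsh inequality,
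\[
|\varphi_j(z)|\le e^{o(N)}\,|z+\sqrt{z^2-1}|^N,\qquad j<N,\ z\in\mathbb C,
\]
where the branch of modulus at least one is taken.
\item[(P2)] Uniformly for $x$ in compact subsets of $(-1,1)$ and $n|x-y|$ bounded,
\[
\frac1n\sum_{j<n}p_j(x)p_j(y)=\frac{\Phi'(x)}{w(x)}\sinc\bigl(\pi n(\Phi(x)-\Phi(y))\bigr)+o(1).
\]
This is Lubinsky's universality theorem~\cite{Lub}, combined with the asymptotics of the Christoffel function~\cite{MNT,Lub}.
\end{description}
For fixed $\eps\in(0,1)$ we set
\[
\mathcal K_N(x,y)=\sum_{\eps N\le j<N}\varphi_j(x)\varphi_j(y),\qquad
k_\eps(v)=\int_\eps^1\cos(\pi tv)\,\frac{dt}{t}.
\]

\begin{lemma}\label{lem:kernel}
Let $J\subset(-1,1)$ be a compact interval.
\begin{itemize}
\item[(i)] Uniformly for $x\in J$ and $N|x-y|$ bounded,
\[
\mathcal K_N(x,y)=\frac{c_0\Phi'(x)}{w(x)}\,k_\eps\bigl(N\Phi(x)-N\Phi(y)\bigr)+o(1).
\]
\item[(ii)] The function
\[
\Theta(R)=\limsup_{N\to\infty}\ \sup_{x\in J}\ N\int_{|y-x|>R/N}\mathcal K_N(x,y)^2w(y)\,dy
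\]
is finite at $R=0$ and tends to zero as $R\to\infty$.
\item[(iii)] For $x\in J$ and every real polynomial $p$ of degree less than $N$,
\[
p(x)^2\le C_JN\int_{-1}^1\frac{p(y)^2w(y)}{(1+N|x-y|)^2}\,dy.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $v=N\Phi(x)-N\Phi(y)$. Suppose that $a_{j,N}=f(j/N)+o(1)$ uniformly, with $f\in C[\eps,1]$. We claim that
\begin{equation}\label{eq:mult}
\frac1N\sum_{\eps N\le j<N}a_{j,N}\,p_j(x)p_j(y)=\frac{\Phi'(x)}{w(x)}\int_\eps^1f(t)\cos(\pi tv)\,dt+o(1).
\end{equation}
For $a_{j,N}=f(j/N)$ with $f$ a step function, this follows from (P2) with $n=\lceil tN\rceil$. The claim follows by uniform approximation, since $\sum_{j<N}|p_j(x)p_j(y)|=O(N)$. The choice $a_{j,N}=NK_j$ gives (i).

By orthonormality and~\eqref{eq:mult} with $a_{j,N}=N^2K_j^2$,
\[
N\int_{-1}^1\mathcal K_N(x,y)^2w(y)\,dy\longrightarrow\frac{c_0^2\Phi'(x)}{w(x)}\int_\eps^1\frac{dt}{t^2}.
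\]
By (i), the contribution of $|y-x|\le R/N$ tends to the same prefactor times $\int_{|v|\le R\Phi'(x)}k_\eps^2\,dv$. Both limits are uniform on $J$. Plancherel's theorem gives $\int_{\mathbb R}k_\eps^2\,dv=\int_\eps^1t^{-2}dt$, and (ii) follows.

For (iii), choose $b<1$ with $J\subset(-b,b)$. The trigonometric polynomial $f(\theta)=p(b\cos\theta)\sin\theta$ has degree at most $N$. Thus $f=f*V_N$, where the de la Vall\'ee Poussin kernel satisfies $|V_N(\theta)|\le CN(1+N|\theta|)^{-2}$ on $[-\pi,\pi]$. The Cauchy--Schwarz inequality gives $f^2\le C\,f^2*|V_N|$. Now substitute $y=b\cos\theta$. This map does not increase distances, $w$ is bounded below on $[-b,b]$, and $|\sin\theta|$ is bounded below when $b\cos\theta\in J$. This gives (iii).
\end{proof}

The next lemma removes the endpoints, however many nodes accumulate there. For $0<\delta<1/2$, fix a continuous function $0\le\chi_\delta\le1$, compactly supported in $(-1,1)$ and equal to one on $[-1+\delta,1-\delta]$. Let $H_{N,\delta}$ be obtained from $H_N$ by replacing $\omega$ with $\chi_\delta\omega$.

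\begin{lemma}\label{lem:end}
For arbitrary meshes, $H_N=H_{N,\delta}+F_N+E_N$, where
\[
\rank F_N\le\frac{4N}{\log(1/\delta)}+2,\qquad\|E_N\|_F\le C_\delta e^{-N/4}.
\]
\end{lemma}

\begin{proof}
Let $m=\lceil2N/\log(1/\delta)\rceil$. In the entries $\langle\varphi_j(1-\chi_\delta)\omega\rangle_{s_i}$ of the difference, replace $\varphi_j$ near each endpoint by its Taylor polynomial of degree $m-1$ at that endpoint. The resulting matrix $F_N$ has rank at most $2m$. By (P1), $|\varphi_j|\le C5^N$ on $|z|\le2$. Hence, for $|x\mp1|\le\delta$, the Taylor remainder is at most $C5^N|x\mp1|^m$. Since $(1-x^2)\omega$ is bounded, every entry of $E_N$ has modulus at most $C5^N\delta^{m-1}\le C_\delta(5e^{-2})^N$. Finally, $5e^{-2}<e^{-1/4}$.
\end{proof}

\section{Notation and basic tools}\label{sec3}

\subsection{Singular value distributions}

If $X$ has $n$ rows, let $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ be the square roots of the eigenvalues of $XX^*$, and put
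\[
\rho[X]=\frac1n\sum_{k=1}^n\delta_{\sigma_k(X)}.
\]
We write $\{X_N\}_N\sim_\sigma f$ if $\rho[X_N]$ converges weakly to the law of $|f|$ under normalized Lebesgue measure. The sequence is \emph{zero-distributed} if this holds with $f=0$. It is \emph{sparsely unbounded} if the measures $\rho[X_N]$ are tight, and \emph{sparsely vanishing} if $\limsup_N\rho[X_N]([0,t])\to0$ as $t\to0$.

Let $\dL$ be the L\'evy distance, which is a complete metric for weak convergence and has convex balls. For matrices with $N$ rows,
\begin{align}
\dL(\rho[X],\rho[X+F+E])&\le\frac{\rank F}{N}+\Bigl(\frac{\|E\|_F^2}{N}\Bigr)^{1/3},\label{eq:pert}\\
\dL(\rho[X],\rho[Y])&\le\Bigl(\frac{\|XX^*-YY^*\|_F^2}{N}\Bigr)^{1/5}.\label{eq:gram}
\end{align}
Indeed, if $N^{-1}\sum|a_k-b_k|^r\le t^{r+1}$, then the empirical measures of $(a_k)$ and $(b_k)$ are at distance at most $t$. Now~\eqref{eq:pert} follows from interlacing and Mirsky's inequality. Inequality~\eqref{eq:gram} follows from the Hoffman--Wielandt inequality and $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$.

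\subsection{Local limits of meshes}

The meshes have \emph{node distribution} $\mu$ if $N^{-1}\sum_{i=1}^N\delta_{x_i}\to\mu$ weakly. We write $\dTV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. The node distribution does not determine the singular value distribution, so we need a finer object. Put
\[
u_i=N\Phi(x_i),\qquad\ell_i=u_i-u_{i-1}\quad(1\le i\le N),\qquad\ell_i=0\quad(i>N).
\]
Thus $\sum_i\ell_i=N$, and $\ell_1=\dots=\ell_N=1$ for the Chebyshev mesh.

\begin{definition}
On $\Omega=[-1,1]\times[0,\infty)^{\mathbb N}$, with the product topology, let
\[
\Q_N=\frac1N\sum_{i=0}^{N-1}\delta_{(x_i;\,\ell_{i+1},\ell_{i+2},\dots)}.
\]
A \emph{local limit} of the meshes is a weak limit $\Q$ of a subsequence of $\{\Q_N\}_N$. We denote the coordinates of $\Omega$ by $(x;\ell_1,\ell_2,\dots)$, and the expectation under $\Q$ by $\E$.
\end{definition}

\begin{lemma}\label{lem:local}
Every subsequence of meshes has a further subsequence with a local limit $\Q$. For any local limit, the averages
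\[
\bar\ell=\lim_{n\to\infty}\frac1n\sum_{m=1}^n\ell_m,\qquad
\bar q=\lim_{n\to\infty}\frac1n\#\{m\le n:\ell_m+\ell_{m+1}>0\}
\]
exist $\Q$-a.s., and $\E[\bar\ell\,\mathbf 1_B(x)]\le\mu_*(B)$ for every Borel set $B$.
\end{lemma}

\begin{proof}
Each coordinate $\ell_m$ has mean at most one under $\Q_N$, so these measures are tight. Consider the shift $(x;\ell_1,\ell_2,\dots)\mapsto(x;\ell_2,\ell_3,\dots)$. Since $\sum h_i=2$, it changes the $\Q_N$-mean of a bounded Lipschitz function of finitely many coordinates by $O(1/N)$. Hence $\Q$ is shift invariant, and Birkhoff's theorem gives the two limits.

For continuous $f\ge0$ and fixed $M$,
\[
\frac1N\sum_{i=1}^Nf(x_{i-1})\min\{\ell_i,M\}\le\int f\,d\mu_*+o(1),
\]
because $\ell_i/N=\mu_*(s_i)$ and at most $2\sqrt N$ cells are longer than $N^{-1/2}$. Letting $N\to\infty$ and then $M\to\infty$ gives $\E[\ell_1f(x)]\le\int f\,d\mu_*$. As $x$ is shift invariant, we may replace $\ell_1$ by $\bar\ell$.
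\end{proof}

For a point of $\Omega$, let $J_m=[\ell_1+\dots+\ell_{m-1},\ \ell_1+\dots+\ell_m]$, and let $e_m(t)$ be the mean of $u\mapsto e^{\ii\pi tu}$ on $J_m$. We define the positive semidefinite matrix
\begin{equation}\label{eq:Gamma}
\Gamma_{n,\eps}(\ell)=\left[\int_{\eps<|t|<1}e_m(t)\overline{e_{m'}(t)}\,\frac{dt}{2|t|}\right]_{m,m'=1}^n.
\end{equation}
Its $(m,m')$ entry is the mean of $k_\eps(u-v)$ over $J_m\times J_{m'}$, and it depends continuously on $\ell$. Finally, we set
\[
\rho_{n,\eps}=\E\,\rho\bigl[(A(x)\Gamma_{n,\eps}(\ell))^{1/2}\bigr].
\]

\section{Spectral distribution}\label{sec4}

\subsection{Negligible terms and the limit distribution}

Fix $\delta$ and $\eps$. Let $B_N$ be $H_{N,\delta}$ with the columns of degree less than $\eps N$ set to zero. For a partition $\mathcal P$ of $\{1,\dots,N\}$, let $X^{\mathcal P}$ be the direct sum of the row submatrices $X_S$, $S\in\mathcal P$. The row Gram matrix of $X^{\mathcal P}$ is the block diagonal part of $XX^*$. We first show that the interaction between long blocks is negligible.

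\begin{proposition}\label{prop:block}
For arbitrary meshes,
\[
\lim_{n\to\infty}\limsup_{N\to\infty}\max_{\mathcal P}\dL\bigl(\rho[B_N],\rho[B_N^{\mathcal P}]\bigr)=0,
\]
where $\mathcal P$ ranges over the partitions into at most $N/n+2$ blocks of consecutive indices.
\end{proposition}

\begin{proof}
Apart from the zero columns, the $i$-th row of $B_N$ is the mean on $s_i$ of
\[
\boldsymbol v(x)=\chi_\delta(x)\omega(x)\,[\varphi_j(x)]_{\eps N\le j<N}.
\]
By Lemma~\ref{lem:kernel}(i), uniformly for $x,y\in[-1,1]$ with $N|x-y|$ bounded,
\begin{equation}\label{eq:vv}
\boldsymbol v(x)\cdot\boldsymbol v(y)=\chi_\delta(x)^2A(x)\,k_\eps\bigl(N\Phi(x)-N\Phi(y)\bigr)+o(1).
\end{equation}
Fix $\eta\in(0,1)$. It follows that $\|\boldsymbol v\|_2\le C$, and that $\|\boldsymbol v(x)-\boldsymbol v(y)\|_2^2\le C\eta^2+o(1)$ for $|x-y|\le\eta/N$.

Divide the line into bins of length $\eta/N$, and call a bin crowded if it contains more than $1/\eta$ cells. There are at most $\eta N$ crowded bins. Let $X$ be $B_N$ with the rows of the cells contained in crowded bins set to zero. Then $B_N=X+F+E$, where $F$ repeats a single row throughout each crowded bin and $\|E\|_F^2\le(C\eta^2+o(1))N$. Both $F$ and $F^{\mathcal P}$ have rank at most $\eta N+N/n+2$. By~\eqref{eq:pert}, replacing $B_N$ with $X$ changes the distance in the statement by at most $C\eta^{2/3}+2/n+o(1)$. It is therefore enough to prove the statement for $X$, with $\eta$ fixed.

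From now on we consider only the cells that were not removed. For $R\ge1$, an interval of length $R/N$ meets at most $C_\eta R$ of them. Let $G=XX^\top$, whose entries are bounded. Call two cells near if their distance is at most $R/N$, and far otherwise. Two near cells in different blocks both lie within $R/N$ of a node that separates two blocks. Hence there are at most $C_\eta R^2(N/n+1)$ such pairs.

For the far pairs, let $J\subset(-1,1)$ be a compact interval containing the support of $\chi_\delta$. Fix $i$ and $x\in s_i\cap J$. For each cell $s_k$ that meets $J$ and is far from $s_i$, let $y_k$ maximize $|\mathcal K_N(x,\cdot)|$ on $s_k\cap J$. By Lemma~\ref{lem:kernel}(iii),
\[
\sum_k\mathcal K_N(x,y_k)^2\le CN\int_{-1}^1\mathcal K_N(x,y)^2w(y)\sum_k\frac{1}{(1+N|y-y_k|)^2}\,dy.
\]
The inner sum is at most $C_\eta$ for all $y$, and at most $C_\eta/R$ if $|y-x|\le R/(2N)$. By Lemma~\ref{lem:kernel}(ii), the right-hand side is at most $C_\eta(\Theta(R/2)+1/R)+o(1)$. Averaging in $x$ and using Jensen's inequality, we get a bound of the same form for the sum of $G_{ik}^2$ over the cells far from $s_i$. Altogether,
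\[
\frac1N\bigl\|G-X^{\mathcal P}(X^{\mathcal P})^\top\bigr\|_F^2\le C_\eta\Bigl(\frac{R^2}{n}+\Theta(R/2)+\frac1R\Bigr)+o(1).
\]
We apply~\eqref{eq:gram} and let $N$, $n$ and $R$ tend to infinity, in this order.
\end{proof}

\begin{theorem}\label{thm:dist}
Assume \textup{(W)}, and let $\Q_N\to\Q$ along a subsequence. Then the weak limit
\[
\rho_\Q=\lim_{\eps\to0}\lim_{n\to\infty}\rho_{n,\eps}
\]
exists and is a probability measure on $[0,\infty)$. Moreover, $\rho[H_N]\to\rho_\Q$ along the same subsequence.
\end{theorem}

\begin{proof}
For $0\le r<n$, let $\mathcal P_r$ be obtained by cutting after the indices congruent to $r$ modulo $n$. Each set $S_i=\{i+1,\dots,i+n\}$, $0\le i\le N-n$, is a block of exactly one $\mathcal P_r$. Hence the average of the measures $\rho[B_N^{\mathcal P_r}]$ equals
\begin{equation}\label{eq:windows}
\frac1N\sum_{i=0}^{N-n}\rho[(B_N)_{S_i}],
\end{equation}
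up to a measure of mass less than $n/N$.

If $\ell_{i+1}+\dots+\ell_{i+n}\le R$, the cells of $S_i$ lie within $\pi R/N$ of $x_i$. Near the support of $\chi_\delta$, the derivative $\Phi'$ is constant on these cells up to a factor $1+o(1)$. So~\eqref{eq:vv} shows that the row Gram matrix of $(B_N)_{S_i}$ is
\[
\chi_\delta(x_i)^2A(x_i)\,\Gamma_{n,\eps}(\ell_{i+1},\ell_{i+2},\dots)+o(1),
\]
uniformly in such $i$. The other indices number at most $nN/R$. Thus~\eqref{eq:windows} converges to the measure defined like $\rho_{n,\eps}$, with $\chi_\delta^2A$ in place of $A$. Its distance from $\rho_{n,\eps}$ is at most $\Q(1-\delta<|x|<1)$.

Let $H_N^\eps$ be $H_N$ with the columns of degree less than $\eps N$ set to zero. Proposition~\ref{prop:block} and Lemma~\ref{lem:end} now give
\[
\limsup_{n\to\infty}\limsup_{N\to\infty}\dL\bigl(\rho[H_N^\eps],\rho_{n,\eps}\bigr)\le\frac{4}{\log(1/\delta)}+\Q(1-\delta<|x|<1).
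\]
Letting $\delta\to0$ shows that the left-hand side is zero. Therefore $\{\rho[H_N^\eps]\}_N$ and $\{\rho_{n,\eps}\}_n$ are Cauchy sequences with a common limit $\rho_\eps$. By~\eqref{eq:pert}, $\limsup_N\dL(\rho[H_N],\rho_\eps)\le\eps$. The same Cauchy argument, as $\eps\to0$, completes the proof.
\end{proof}

\begin{corollary}\label{cor:scaling}
Assume \textup{(W)}. For arbitrary meshes, $\{H_N\}_N$ is sparsely unbounded, and
\[
\{H_N/a_N\}_N\sim_\sigma0\qquad\text{whenever }a_N\to\infty.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:local} and Theorem~\ref{thm:dist}, the measures $\rho[H_N]$ are relatively compact, and hence tight. The second assertion follows from tightness.
\end{proof}

\subsection{The mass at zero}

The mass of $\rho_\Q$ at zero cannot be read off from finite blocks, since their smallest eigenvalues may tend to zero as $n$ grows. We need a lower bound that is uniform in the size of the matrix, and we obtain it from a sampling inequality for averages.

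An \emph{$\eta$-chain} is a finite list of compact intervals, possibly reduced to points, whose midpoints are at least $\eta$ apart and each of which lies to the left of the next. Common endpoints are allowed.

\begin{lemma}\label{lem:sampling}
Let $L,m\in\mathbb N$ and $\eta>0$. Suppose that each interval $[k,k+1]$, $0\le k<m$, contains an $\eta$-chain $\mathcal C_k$ with $L+3$ members. If $f$ is a real even trigonometric polynomial of period $2m$ and exponential type at most $\pi L$, then
\[
\int_0^mf^2\le C(L,\eta)\sum_{k=0}^{m-1}\sum_{J\in\mathcal C_k}\langle f\rangle_J^2.
\]
\end{lemma}

\begin{proof}
Suppose first that such chains are given for all $k\in\mathbb Z$. We claim that
\begin{equation}\label{eq:sup}
\sup_{\mathbb R}|\psi|\le C(L,\eta)\,\sup_k\max_{J\in\mathcal C_k}|\langle\psi\rangle_J|
\end{equation}
for every entire $\psi$ of type at most $\pi(L+1)$ that is real and bounded on $\mathbb R$.

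Otherwise there are functions $\psi_n$ with $\sup_{\mathbb R}|\psi_n|=1$, and families of chains, for which the supremum on the right tends to zero. After integer translations, $\max_{[0,1]}|\psi_n|\ge1/2$. Since $|\psi_n(z)|\le e^{\pi(L+1)|\operatorname{Im}z|}$, a subsequence converges locally uniformly to some $\psi\not\equiv0$. We may assume that the endpoints of all the intervals converge as well. The limits form $\eta$-chains, and $\psi$ has mean zero on each member.

Thus $\psi$ vanishes at an interior point of each nondegenerate member, and at each member that is a point. Within one chain these zeros are distinct. Hence $\psi$ has at least $L+2$ zeros in every $[k,k+1)$. By Jensen's formula, the mean of $\log|\psi|$ on $|z|=r$ is at least $2(L+2)r-O(\log r)$. The growth bound shows that it is at most $2(L+1)r$. This contradiction proves~\eqref{eq:sup}.

Now extend the given chains by reflection and periodicity. Put
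\[
a_k=\max_{[k,k+1]}|f|,\qquad b_k=\max_{J\in\mathcal C_k}|\langle f\rangle_J|.
\]
For $0<\gamma\le1$, apply~\eqref{eq:sup} to $\psi(v)=f(v)\sinc(\gamma(v-k))$. Since $\sinc t$ and its derivative are $O(1/(1+|t|))$, we obtain
\[
a_k^2\le C\sum_{k'\in\mathbb Z}\frac{b_{k'}^2+\gamma^2a_{k'}^2}{(1+\gamma|k-k'|)^2}.
\]
Summation over a period gives $\sum a_k^2\le C\gamma^{-1}\sum b_k^2+C\gamma\sum a_k^2$, where $C$ depends only on $L$ and $\eta$. It remains to choose $\gamma$ with $C\gamma\le1/2$.
\end{proof}

\begin{theorem}\label{thm:atom}
Assume \textup{(W)}. For every local limit $\Q$,
\[
\rho_\Q(\{0\})=1-\E\min\{\bar\ell,\bar q\}.
\]
\end{theorem}

Here $\bar\ell$ is the number of polynomial degrees of freedom available per cell, and $\bar q$ is the proportion of cells whose averages remain distinct functionals in the limit.

\begin{proof}
\emph{Step 1: $\rho_\Q((0,\infty))\le\E\min\{\bar\ell,\bar q\}$.}
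If $\ell_m=\ell_{m+1}=0$, then $e_m=e_{m+1}$. So $\rank\Gamma_{n,\eps}\le n\bar q+o(n)$ a.s.

Next, $\Gamma_{n,\eps}\preceq\eps^{-1}G_n$, where $G_n$ is the Gram matrix of $e_1,\dots,e_n$ in $L^2([-1,1],dt/2)$. In the orthonormal basis $\{e^{\ii\pi kt}\}_{k\in\mathbb Z}$, the function $e^{\ii\pi ut}$ has coefficients $\sinc(\pi(u-k))$. Hence each $e_m$, $m\le n$, has squared distance $O(n^{-1/2})$ from the span of the basis functions with
\[
-\sqrt n\le k\le\ell_1+\dots+\ell_n+\sqrt n.
\]
Thus $G_n$ is the sum of a matrix of rank at most $n\bar\ell+o(n)$ and a positive semidefinite matrix of trace $O(\sqrt n)$. For $t>0$, it follows that a.s.\ at most $n\min\{\bar\ell,\bar q\}+o(n)$ eigenvalues of $A(x)\Gamma_{n,\eps}$ exceed $t^2$. Fatou's lemma and the portmanteau theorem give $\rho_\Q((t,\infty))\le\E\min\{\bar\ell,\bar q\}$. Now let $t\to0$.

\emph{Step 2: reduction to the Chebyshev case.}
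Let $\widetilde A$ come from another choice of data in (W). The ratio $A/\widetilde A$ is bounded above and below on $|x|\le1-\delta$, and both amplitudes vanish at $\pm1$. Therefore
\[
\rho_{n,\eps}([0,t))\le\widetilde\rho_{n,\eps}([0,C_\delta t])+\Q(1-\delta<|x|<1).
\]
This inequality passes to the weak limits. Letting $t\to0$ and then $\delta\to0$, and using symmetry, we see that $\rho_\Q(\{0\})$ does not depend on the data in (W).

We may thus take $\omega=w=\Phi'$ and $\varphi_j(x)=(j+1)^{-1/2}\cos(j\arccos x)$. For $\boldsymbol c\in\mathbb R^N$, let
\[
f(u)=\sum_{j=0}^{N-1}\frac{(-1)^jc_{j+1}}{\sqrt{j+1}}\cos\frac{\pi ju}{N}.
\]
Then
\begin{equation}\label{eq:cheb}
[H_N\boldsymbol c]_i=\frac{\ell_i}{Nh_i}\langle f\rangle_{[u_{i-1},u_i]},\qquad
\frac{\ell_i}{Nh_i}\ge\frac1\pi,\qquad
\int_0^Nf^2\ge\frac{\|\boldsymbol c\|_2^2}{2}.
\end{equation}

\emph{Step 3: a subspace on which $H_N$ is bounded below.}
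Fix $L\in\mathbb N$ and $\eta>0$. Divide $[0,N]$ into $m=\lceil N/L\rceil$ windows of length $\lambda=N/m\le L$. Mark the cell $[u_{i-1},u_i]$ if $\ell_i+\ell_{i+1}>2\eta$. The marked cells form an $\eta$-chain. Let $n_k$ be the number of marked cells contained in the $k$-th window, and select $\min\{n_k,L\}$ of them.

We enlarge this chain, one member at a time, until it has $L+3$ members. At each stage, the members and the gaps divide the window into at most $2L+5$ pieces. One of these has length at least $\lambda/(2L+5)$. If it is a gap, we add its midpoint and require $f$ to vanish there. If it is a member, we replace it by its two halves and require $f$ to have equal means on them.

Each stage imposes one linear condition on $\boldsymbol c$. Under these conditions, the mean of $f$ on each final member is either zero or its mean on a selected cell of the same window. After division by $\lambda$, the final chains are $\eta'$-chains with $\eta'=\min\{\eta/L,1/(8L+20)\}$. Lemma~\ref{lem:sampling} and~\eqref{eq:cheb} give $\|H_N\boldsymbol c\|_2\ge c(L,\eta)\|\boldsymbol c\|_2$, with $c(L,\eta)>0$, on a subspace of dimension at least
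\[
N-\sum_k\bigl(L+3-\min\{n_k,L\}\bigr)\ge\sum_k\min\{n_k,L\}-3m-L.
\]
By the minimax principle and the portmanteau theorem,
\begin{equation}\label{eq:lower}
\rho_\Q((0,\infty))\ge\limsup_{N\to\infty}\frac1N\sum_k\min\{n_k,L\}-\frac3L.
\end{equation}

\emph{Step 4: counting.}
For a block $S$ of $n$ consecutive cells, let $\theta(S)\le n$ be the smaller of its total length and its number of marked cells. For disjoint blocks inside the $k$-th window, $\sum\theta(S)\le\min\{n_k,L\}$. At most $m$ blocks of a partition fail to lie in a single window. Averaging over the partitions $\mathcal P_r$ from the proof of Theorem~\ref{thm:dist}, we get
\[
\frac1N\sum_k\min\{n_k,L\}\ge\frac1N\sum_{i=0}^{N-n}\frac{\theta(S_i)}{n}-\frac{mn}{N}.
\]
As a function of the cell lengths, $\theta$ is bounded and lower semicontinuous. Hence~\eqref{eq:lower} yields
\[
\rho_\Q((0,\infty))\ge\E\min\Bigl\{\frac1n\sum_{j=1}^n\ell_j,\ \frac1n\#\{j\le n:\ell_j+\ell_{j+1}>2\eta\}\Bigr\}-\frac{n+3}{L}.
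\]
Let $L\to\infty$, then $\eta\to0$, and then $n\to\infty$. Dominated convergence gives the inequality opposite to that of Step~1.
\end{proof}

\begin{corollary}\label{cor:criteria}
Assume \textup{(W)}, and let the meshes be arbitrary.
\begin{itemize}
\item[(i)] If $\mu$ is the law of $x$ under a local limit $\Q$, then $\rho_\Q(\{0\})\ge\dTV(\mu,\mu_*)$.
\item[(ii)] $\{H_N\}_N\sim_\sigma0$ if and only if $\{\operatorname{diag}(\ell_1,\dots,\ell_N)\}_N\sim_\sigma0$.
\item[(iii)] $\{H_N\}_N$ is sparsely vanishing if and only if $\bar\ell=\bar q=1$ a.s.\ for every local limit.
\end{itemize}
\end{corollary}

\begin{proof}
The measure $B\mapsto\E[\min\{\bar\ell,\bar q\}\mathbf 1_B(x)]$ is dominated by $\mu$, and by $\mu_*$ in view of Lemma~\ref{lem:local}. Its mass is therefore at most $1-\dTV(\mu,\mu_*)$, which gives (i).

The limit points of $\rho[H_N]$ are exactly the measures $\rho_\Q$. By Birkhoff's theorem, $\ell_1=0$ a.s.\ on each of the invariant sets $\{\bar\ell=0\}$ and $\{\bar q=0\}$. So $\rho_\Q=\delta_0$ if and only if $\ell_1=0$ a.s., which gives (ii). Finally, $\{H_N\}_N$ is sparsely vanishing exactly when no limit point has mass at zero. Since $\bar q\le1$ and $\E\bar\ell\le1$, this gives (iii).
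\end{proof}

The unscaled sequence itself cannot have the nontrivial GLT symbol sought in~\cite{GNS1}. In the next proof, $D_N(\cdot)$ and $T_N(\cdot)$ denote diagonal sampling and Toeplitz matrices. We use that GLT sequences form a $*$-algebra, and that the eigenvalues of a Hermitian GLT sequence are distributed as its symbol~\cite{GS}.

\begin{proposition}\label{prop:noGLT}
Assume \textup{(W)}, and let the meshes have a node distribution with no mass at $\pm1$. If $\{H_N\}_N\sim_{\mathrm{GLT}}\kappa$, then $\kappa=0$ a.e.
\end{proposition}

\begin{proof}
Let $a$ be the indicator function of $[\eps,1-\eps]$. For $m,r\in\mathbb Z$, put
\[
Y_N=D_N\bigl(a(y)e^{2\pi\ii my}\bigr)\,H_N\,D_N(a)\,T_N(e^{\ii r\theta}).
\]
For large $N$, the cells involved lie in a fixed compact subset of $(-1,1)$. Lemma~\ref{lem:kernel}(i) gives $\|Y_N\|_F^2=O(N)$. Hence the Hermitian real and imaginary parts of $Y_N$ have eigenvalue distributions with bounded second moments. It follows that $a\kappa\in L^2$, and that $N^{-1}\operatorname{tr}Y_N$ tends to the mean of $a(y)\kappa(y,\theta)e^{2\pi\ii my+\ii r\theta}$.

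On the other hand, (P2) implies that $p_j^2/j\to0$ locally uniformly. So the entries of $Y_N$ tend to zero uniformly, and $N^{-1}\operatorname{tr}Y_N\to0$. All Fourier coefficients of $a\kappa$ therefore vanish, and $\eps$ is arbitrary.
\end{proof}

\section{Stability estimates}\label{sec5}

We now examine the small singular values on the exponential scale. In this section the meshes have a node distribution $\mu$. No local limit is required.

\subsection{An energy problem}

For a measure $\nu$ on $[-1,1]$, let
\[
U^\nu(x)=\int\log\frac1{|x-y|}\,d\nu(y),\qquad I(\nu)=\int U^\nu\,d\nu.
\]
We use the following facts~\cite{ST}. On probability measures, $I$ is lower semicontinuous, and it is strictly convex where finite. Its unique minimizer is $\mu_*$, and $U^{\mu_*}=\log2$ on $[-1,1]$. We also need the principle of domination~\cite[Theorem~II.3.2]{ST}: if $\nu,\nu'$ are probability measures, $I(\nu)<\infty$, and $U^\nu\le U^{\nu'}+c$ holds $\nu$-a.e., then it holds everywhere.

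For $0\le\tau\le1$, define
\[
\mathcal E(\tau)=\min\{I(\nu):\nu\text{ a probability measure on }[-1,1],\ \dTV(\nu,\mu)\le\tau\}.
\]
The constraint set is convex and weakly compact. Hence $\mathcal E(\tau)>\log2$ if and only if $\tau<\dTV(\mu,\mu_*)$. If $I(\mu)<\infty$, the minimizer $\nu_\tau$ is unique, and we put
\[
\Lambda(\tau)=\sup_{[-1,1]}U^{\nu_\tau}-\inf_{[-1,1]}U^{\nu_\tau}.
\]
Only $\mu_*$ has constant potential on $[-1,1]$. So $\Lambda(\tau)>0$ if and only if $\tau<\dTV(\mu,\mu_*)$.

\begin{lemma}\label{lem:energy}
Let $I(\mu)<\infty$. Then $\mathcal E$ is convex, nonincreasing and continuous on $[0,1]$. Moreover $\mathcal E'(\tau)=-2\Lambda(\tau)$ for $0<\tau\le1$, and $\mathcal E'(0)\le-2\Lambda(0)$. The derivatives at the endpoints are one-sided.
\end{lemma}

\begin{proof}
Convexity and monotonicity follow from the definition. By compactness, $\mathcal E$ is lower semicontinuous, and a finite convex function with this property is continuous on $[0,1]$.

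Let $-2\lambda\le0$ be a subgradient of $\mathcal E$ at $\tau$, and write $U=U^{\nu_\tau}$. Then
\begin{equation}\label{eq:subgrad}
I(\nu)\ge I(\nu_\tau)-2\lambda\bigl(\dTV(\nu,\mu)-\tau\bigr)
\end{equation}
for all probability measures $\nu$. Let $\nu^+$ and $\nu^-$ be normalized restrictions of $\mu_*$ and $\nu_\tau$, respectively, to sets of positive measure. Taking $\nu=\nu_\tau+t(\nu^+-\nu^-)$ and $t\downarrow0$ gives
\[
\int U\,d\nu^--\int U\,d\nu^+\le\lambda.
\]
Hence there is a constant $c$ such that $U\ge c$ holds $\mu_*$-a.e.\ and $U\le c+\lambda$ holds $\nu_\tau$-a.e. We apply the principle of domination to $\mu_*$ and $\nu_\tau$, in both orders. It extends both bounds to $[-1,1]$, so $\Lambda(\tau)\le\lambda$. This proves the assertion at $\tau=0$, which is trivial if $\mathcal E'(0)=-\infty$.

For $\tau>0$, take $\nu=(1-t)\nu_\tau+t\mu$ in~\eqref{eq:subgrad}. As $t\downarrow0$ we get
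\[
\lambda\tau\le\int U\,d(\mu-\nu_\tau)\le\tau\Lambda(\tau).
\]
So $\lambda=\Lambda(\tau)$ for every such subgradient, and the lemma follows.
\end{proof}

\subsection{Exponential rates}

For the exact rates we shall use the following assumption.
\begin{description}
\item[(R)] There are $a,c>0$, independent of $N$, such that
\[
x_k-x_i\ge c\Bigl(\frac{k-i}{N}\Bigr)^a\quad(0\le i<k\le N),\qquad\omega(x)\ge c(1-x^2)^a.
\]
\end{description}
It holds for all Jacobi weights on quasi-uniform, algebraically graded and Chebyshev meshes. It implies $\mu(J)\le(|J|/c)^{1/a}$ for intervals $J$, and so $I(\mu)<\infty$. Let $s_i^*$ be the middle half of $s_i$. For $N\ge2$, (R) also gives $\langle\omega\rangle_{s_i}\le N^C$, $\omega\ge N^{-C}$ on $s_i^*$, and
\begin{equation}\label{eq:sep}
|x-y|\ge\frac c4\Bigl(\frac{|i-k|}{N}\Bigr)^a,\qquad x\in s_i^*,\ y\in s_k,\ k\ne i.
\end{equation}
The averages $N^{-1}\sum_{k\ne i}\log^2(N/|i-k|)$ are bounded. So, for one point in each cell, \eqref{eq:sep} makes the logarithmic kernel uniformly integrable, and normalized logarithmic sums pass to weak limits.

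We first estimate the products $\Pi_k(X)=\sigma_1(X)\cdots\sigma_k(X)$.

\begin{proposition}\label{prop:products}
Let $k=k_N$ satisfy $k/N\to1-\tau$, with $0<\tau<1$.
\begin{itemize}
\item[(i)] If $\max_i\langle\omega\rangle_{s_i}\le e^{o(N)}$, then
\[
\limsup_{N\to\infty}\frac{\log\Pi_k(H_N)}{N^2}\le\frac{\log2-\mathcal E(\tau)}{2}.
\]
The same bound holds for $H_{N,\delta}$ without this hypothesis.
\item[(ii)] If \textup{(R)} holds and $N-k$ is even, then $N^{-2}\log\Pi_k(H_N)$ converges to the right-hand side.
\end{itemize}
\end{proposition}

\begin{proof}
Let $S$ be a set of $k$ row indices and $Z$ a set of $N-k$ complex numbers. Let $M(S,Z)$ consist of the rows of $H_N$ indexed by $S$ and the rows $[\varphi_j(z)]_{j<N}$, $z\in Z$. Denote the Vandermonde product by $V$. By multilinearity and (P1),
\begin{equation}\label{eq:det}
|\det M(S,Z)|=2^{N^2/2}e^{o(N^2)}\left|\int_{\prod_{i\in S}s_i}V(\xi,Z)\prod_{i\in S}\frac{\omega(\xi_i)\,d\xi_i}{h_i}\right|.
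\end{equation}
Also, since $K_j\ge C^{-1}/(j+1)$, the coefficient vector $\boldsymbol c$ of a polynomial $p$ of degree less than $N$ satisfies
\begin{equation}\label{eq:coef}
\|\boldsymbol c\|_2\le C\sqrt N\max_{[-1,1]}|p|.
\end{equation}

(i) Let $W$ be the matrix of the values of the basis at the $N$ Chebyshev nodes. By (P1), \eqref{eq:coef} and the logarithmic growth of the Lebesgue constant, $\|W\|$ and $\|W^{-1}\|$ are at most $e^{o(N)}$. Each minor of order $k$ of $H_NW^{-1}$ equals $\pm\det M(S,Z)/\det W$ for some set $Z$ of Chebyshev nodes. Moreover $\Pi_k$ is the norm of the $k$-th compound matrix, whose size is at most $2^N$. Therefore
\[
\Pi_k(H_N)\le2^{N^2/2}e^{o(N^2)}\max|V(\xi,Z)|,
\]
where the maximum is over $S$, $\xi_i\in s_i$ and $Z\subset[-1,1]$.

Let $\nu$ be a weak limit point of the normalized counting measures of the maximizers. The points $\xi_i$ lie in distinct cells, so they contribute a measure of mass $1-\tau$ dominated by $\mu$. Thus $\dTV(\nu,\mu)\le\tau$. Truncating the logarithmic kernel shows that, along the corresponding subsequence,
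\[
\limsup N^{-2}\log|V|\le-I(\nu)/2\le-\mathcal E(\tau)/2.
\]
The argument applies equally to the bounded weight $\chi_\delta\omega$.

(ii) The difficulty is that the integrand in~\eqref{eq:det} changes sign when a point of $Z$ lies inside a selected cell. We avoid it by taking $Z$ in complex conjugate pairs.

Write $\nu_\tau=\nu'+\nu''$, where both measures are positive, $\nu'\le\mu$, and $\nu'$ has mass $1-\tau$. By selecting the right proportion of nodes in the intervals of a slowly refining partition, we find sets $S$ with $|S|=k$ and $N^{-1}\sum_{i\in S}\delta_{x_i}\to\nu'$. Let $r=(N-k)/2$, and choose $t_1,\dots,t_r\in[-1,1]$ such that
\[
\frac2N\sum_j\delta_{t_j}\to\nu'',\qquad\frac4{N^2}\sum_{j\ne j'}\log\frac1{|t_j-t_{j'}|}\to I(\nu'').
\]
Almost every independent sample from $\nu''/\tau$ has these properties, by the strong law for $U$-statistics. Fix $\eta\in(0,1)$ and put $Z=\{t_j\pm\ii\eta\}_{j\le r}$. Then
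\[
V(\xi,Z)=\pm V(\xi)V(Z)\prod_{i,j}|\xi_i-t_j-\ii\eta|^2.
\]
As the cells are ordered, this product has constant argument on the domain of integration. We may therefore bound the integral from below by restricting it to $\prod s_i^*$, whose weighted measure is at least $e^{-o(N^2)}$.

On this set, $N^{-2}\log|V(\xi)|\to-I(\nu')/2$ uniformly, by~\eqref{eq:sep}. Next,
\[
|V(Z)|\ge(2\eta)^r\prod_{j<j'}|t_j-t_{j'}|^4,
\]
so $\liminf N^{-2}\log|V(Z)|\ge-I(\nu'')/2$. The logarithm of the mixed product, divided by $N^2$, tends uniformly to
\[
\iint\log|x-t-\ii\eta|\,d\nu'(x)\,d\nu''(t)\ge-\int U^{\nu'}d\nu''.
\]
These three lower bounds add up to $-\mathcal E(\tau)/2$. Finally, Hadamard's inequality and (P1) give
\[
|\det M(S,Z)|\le\Pi_k(H_N)\,e^{C\sqrt\eta\,N^2+o(N^2)}.
\]
We compare this with~\eqref{eq:det}, and let $N\to\infty$ and then $\eta\to0$. Together with (i), this proves (ii).
\end{proof}

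\begin{theorem}\label{thm:ill}
Assume \textup{(W)}, and let the meshes have a node distribution $\mu\ne\mu_*$. For every $0<\tau<\dTV(\mu,\mu_*)$ there is $b>0$ such that, for large $N$, at least $\tau N$ singular values of $H_N$ are smaller than $e^{-bN}$. In particular, $\cond_2(H_N)$ grows at least exponentially.
\end{theorem}

\begin{proof}
Choose $\tau<\tau'<\dTV(\mu,\mu_*)$, and $\delta$ with $4/\log(1/\delta)<\tau'-\tau$. Let $k=\lceil(1-\tau')N\rceil$. Since $\mathcal E(\tau')>\log2$, Proposition~\ref{prop:products}(i) shows that $\sigma_k(H_{N,\delta})\le\Pi_k(H_{N,\delta})^{1/k}$ is exponentially small. By Lemma~\ref{lem:end} and Weyl's inequality, so is $\sigma_{k+\rank F_N}(H_N)$. This proves the first assertion. The second follows because the first column of $H_N$ has an entry at least $\frac12\varphi_0\int_{-1}^1\omega$.
\end{proof}

\begin{theorem}\label{thm:rates}
Assume \textup{(W)} and \textup{(R)}, and let the meshes have node distribution $\mu$. If $1\le k_N\le N$ and $k_N/N\to1-\tau$, with $0\le\tau\le1$, then
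\[
\lim_{N\to\infty}\frac1N\log\sigma_{k_N}(H_N)=-\Lambda(\tau).
\]
The limit is negative exactly when $\tau<\dTV(\mu,\mu_*)$. Moreover,
\begin{equation}\label{eq:cond}
\lim_{N\to\infty}\frac{\log\cond_2(H_N)}{N}=\lim_{N\to\infty}\frac{\log\|H_N^{-1}\|}{N}=\sup_{[-1,1]}U^\mu-\inf_{[-1,1]}U^\mu.
\end{equation}
\end{theorem}

\begin{proof}
Let $0<\tau_1<\tau_2<1$. Consider the indices $j$ with
\[
N-2\lfloor\tau_2N/2\rfloor<j\le N-2\lfloor\tau_1N/2\rfloor.
\]
By Proposition~\ref{prop:products}(ii), the mean of $N^{-1}\log\sigma_j(H_N)$ over these indices tends to
\[
\frac{\mathcal E(\tau_2)-\mathcal E(\tau_1)}{2(\tau_2-\tau_1)}.
\]
Since the singular values are ordered, this number bounds $\limsup N^{-1}\log\sigma_{k_N}$ from above if $\tau<\tau_1$. It bounds the lower limit from below if $\tau_2<\tau$. Let $\tau_1,\tau_2\to\tau$ and apply Lemma~\ref{lem:energy}. We obtain the required upper bound for $\tau<1$ and the required lower bound for $\tau>0$. The upper bound for $\tau=1$ is $\sigma_1(H_N)\le e^{o(N)}$, which follows from (P1) and $\langle\omega\rangle_{s_i}\le N^C$.

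It remains to show that $\|H_N^{-1}\|\le e^{N\Lambda(0)+o(N)}$. Let $p$ be the polynomial whose coefficients form the $i$-th column of $H_N^{-1}$. For each $k\ne i$, its weighted mean on $s_k$ vanishes, so it has a zero $\xi_k$ inside $s_k$. Thus $p$ is a multiple of $P(x)=\prod_{k\ne i}(x-\xi_k)$ and has constant sign on $s_i$. From $\langle p\,\omega\rangle_{s_i}=1$ we get
\[
\max_{[-1,1]}|p|\le N^C\,\frac{|P(y_N)|}{|P(z_N)|},
\]
where $y_N$ maximizes $|P|$ on $[-1,1]$ and $z_N$ minimizes it on $s_i^*$.

For each $N$, choose $i$ so that the quotient is largest. Take any subsequence on which $y_N\to y$ and $z_N\to z$. The zeros of $P$ have limit distribution $\mu$. Truncation of the kernel gives $\limsup N^{-1}\log|P(y_N)|\le-U^\mu(y)$, and~\eqref{eq:sep} gives $N^{-1}\log|P(z_N)|\to-U^\mu(z)$. Since $\nu_0=\mu$, the quotient is at most $e^{N\Lambda(0)+o(N)}$. By~\eqref{eq:coef}, the same bound holds for every column of $H_N^{-1}$, and hence for its norm. The cases $k_N=1$ and $k_N=N$ give~\eqref{eq:cond}.
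\end{proof}

\section{Examples}\label{sec6}

\paragraph{Mapped meshes without smoothness.}
Let $g:[0,1]\to[-1,1]$ be any increasing homeomorphism, and let $x_i=g(i/N)$. The derivative $\ell(y)=(\Phi\circ g)'(y)$ exists a.e. At each such point, $\ell_{\lfloor Ny\rfloor+m}\to\ell(y)$ for every fixed $m$. So the whole sequence has a local limit, namely the law of $(g(y);\ell(y),\ell(y),\dots)$ with $y$ uniform on $[0,1]$.

If $\ell(y)=0$, the matrix~\eqref{eq:Gamma} has rank one. Otherwise it is a Toeplitz matrix, with entries
\[
\int_{\eps\pi\ell(y)<|\xi|<\pi\ell(y)}e^{\ii(m-m')\xi}\,\frac{2\sin^2(\xi/2)}{|\xi|^3}\,d\xi.
\]
Szeg\H{o}'s theorem and Theorem~\ref{thm:dist} give $\{H_N\}_N\sim_\sigma\sqrt\kappa$ on $[0,1]\times[-\pi,\pi]$, where
\[
\kappa(y,\theta)=\pi A(g(y))\sum_{\substack{k\in\mathbb Z\\0<|\theta+2k\pi|<\pi\ell(y)}}\frac{4\sin^2(\theta/2)}{|\theta+2k\pi|^3}.
\]
For Jacobi weights and $g\in C^3$ with $g'>0$ on $(0,1)$, this is the distribution found in~\cite[Theorem~2.1]{GNS2}. Its mass at zero is
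\[
\int_0^1(1-\ell(y))_+\,dy=\dTV(\mu,\mu_*).
\]
Thus Theorem~\ref{thm:ill} applies whenever the zero set of $\kappa$ has positive measure. By Proposition~\ref{prop:noGLT}, $\{H_N\}_N$ is not a GLT sequence unless $g'=0$ a.e.

For the uniform mesh,
\[
U^\mu(x)=1-\tfrac12(1+x)\log(1+x)-\tfrac12(1-x)\log(1-x).
\]
Hence~\eqref{eq:cond} gives $\cond_2(H_N)=2^{N+o(N)}$ in the Jacobi case, for all $\alpha,\beta>-1$. For $g(y)=2y^2-1$, the potential at $2t^2-1$ is, up to an additive constant, twice the preceding potential at $t$. So $\cond_2(H_N)=4^{N+o(N)}$ on this mesh.

\paragraph{Random meshes.}
Let the homeomorphism $g$ be of class $C^1$, and let $(\zeta_m)$ be a stationary ergodic sequence of positive random variables with mean one. Put
\[
x_i=g\Bigl(\frac{\zeta_1+\dots+\zeta_i}{\zeta_1+\dots+\zeta_N}\Bigr).
\]
By the ergodic theorem and the mean value theorem, almost surely $\ell_i=(\ell(i/N)+o(1))\zeta_i$, uniformly for $i/N$ in compact subsets of $(0,1)$. A second application of the ergodic theorem shows that $\Q_N$ converges a.s.\ to the law of $(g(y);\ell(y)\zeta_1,\ell(y)\zeta_2,\dots)$, with $y$ uniform and independent of $(\zeta_m)$. Hence $\rho[H_N]$ has a.s.\ a deterministic limit. By Theorem~\ref{thm:atom}, its mass at zero is again $\dTV(\mu,\mu_*)$.

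Independent exponential variables $\zeta_m$ produce the ordered sample of $N-1$ independent nodes with law $\mu$. In particular, independent arcsine nodes give a sparsely vanishing sequence.

\paragraph{Quasi-uniform meshes without a distribution.}
Fix $0<b<1$. Alternate runs of $\lfloor\sqrt N\rfloor$ cells, with lengths proportional to $1+b$ and $1-b$. These meshes are quasi-uniform, and their node distribution $\mu$ is uniform. Let $\ell(y)$ correspond to $g(y)=2y-1$. In the local limit, all lengths equal $(1+b)\ell(y)$ or all equal $(1-b)\ell(y)$, with equal probability. Thus
\[
\rho_\Q(\{0\})=\frac12\sum_\pm\int_0^1\bigl(1-(1\pm b)\ell(y)\bigr)_+dy>\dTV(\mu,\mu_*).
\]
The inequality follows from convexity. It is strict because $(1-b)\ell<1<(1+b)\ell$ on a set of positive measure.

Using these meshes for odd $N$ and uniform meshes for even $N$, we obtain a quasi-uniform sequence for which $\{H_N\}_N$ has no singular value distribution. In the Jacobi case, the two subsequences nevertheless have the same exponential rates, by Theorem~\ref{thm:rates}.

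\section{Conclusions and Future Work}\label{sec7}

Under assumption (W), the singular value distribution of the histopolation matrices is determined by the local limit of the meshes and by the amplitude $A$. Its mass at zero depends on the local limit alone. Under the additional assumption (R), the exponential rates depend only on the node distribution, and the proportion of exponentially small singular values is its total variation distance from the arcsine law. The last example shows that this proportion can be strictly smaller than the mass at zero.

It would be interesting to find the decay rate of the singular values between these two thresholds. Our estimates also leave open the polynomial factors in~\eqref{eq:cond}, the conditioning when the node distribution is the arcsine law, and the speed of convergence in Theorem~\ref{thm:dist}.

\end{document}
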